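# Limits of dimension reduction for conjunctive features

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a training database with $N$ entities is linearly separable by conjunctive feature queries, then $N$ features suffice. We show that this number cannot in general be brought below $N/1000$ in polynomial time, or with features of polynomial size, even when far fewer features suffice. For every $\delta\in(0,1/2)$, no polynomial-time algorithm distinguishes the databases separable by $N^{1/2+\delta}$ acyclic features from those that need more than $N/1000$ arbitrary conjunctive features. No complexity assumption is used. Moreover, on some databases of the first kind, every separating statistic with at most $N/1000$ features contains a query with $2^{\Omega(N^\delta)}$ atoms. This size becomes doubly exponential if the generalized hypertree width is fixed. We also determine how well the minimum dimension can be approximated for fixed width. On databases of size $n$, and for fixed large $t$, a ratio of order $N/t$ can be achieved in time $n^{O(t)}$ and requires time $n^{\Omega(t)}$. All results are for fixed schemas.

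*Keywords:* Classification, Feature selection, Conjunctive queries, Separability, Hardness of approximation

## 1. Introduction

*Context.* In the framework of Kimelfeld and Ré [10], the entities of a database are labeled as positive or negative. One seeks a sequence of feature queries, called a *statistic*, whose answers make the two classes linearly separable. Barceló, Baumgartner, Dalmau and Kimelfeld [2] studied this task for the class $\mathbf{CQ}$ of conjunctive queries and for the classes $\mathbf{GHW}(k)$ of CQs of generalized hypertree width at most $k$.

Their results describe two extremes. With one feature per entity, CQs of linear size suffice, and for $\mathbf{GHW}(k)$ both separability and classification take polynomial time. With a prescribed number of features, separability is EXPTIME-complete for $\mathbf{GHW}(k)$ and coNEXPTIME-complete for $\mathbf{CQ}$, and the features may have to be exponentially large.

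*The problem.* These lower bounds concern the exact minimum dimension. They leave open whether the tractable statistic, with its $N$ features for $N$ entities, can be replaced by one whose dimension is merely close to the minimum. We study what this costs in time and in query size.

*Our results.* Let $n$ be the size of the database, and let the schema and $k$ be fixed. Some saving is possible. If $\ell$ features suffice, then so do $(\ell+1)\lceil N/t\rceil$ features that are each determined by at most $t$ entities (Theorem 4.1). Thus, for constant $\ell$ and large $N$, any constant factor can be saved with CQs of polynomial size, and in polynomial time for $\mathbf{GHW}(k)$. The degree of these polynomials must grow linearly with the factor saved, already for $\ell=1$ (Theorem 6.1).

Our main result is that for larger $\ell$ the saving stops at an absolute constant, whatever the degree of the polynomial. Fix $\delta\in(0,1/2)$.

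- No polynomial-time algorithm distinguishes dimension at most $N^{1/2+\delta}$ from dimension above $N/1000$. This holds for every feature class between $\mathbf{GHW}(1)$ and $\mathbf{CQ}$ (Theorem 7.1).
- Some databases of size $N^{O(1)}$ are separable by $N$ short path queries, and also by $N^{1/2+\delta}$ acyclic queries. Yet every separating statistic of dimension at most $N/1000$ has a feature of size $2^{\Omega(N^\delta)}$, and of size $2^{2^{\Omega(N^\delta)}}$ if its features are in $\mathbf{GHW}(k)$ (Theorem 7.2).

In this sense, the linear dimension of the tractable statistics in [2,10] is optimal up to a constant factor. Table 1 collects the bounds.

**Table 1.** Worst-case cost of reaching a target dimension, for fixed $k$, $\delta$ and sufficiently large fixed $t$. Time refers to the gap problem of Section 3.

| Minimum | Target | Time, $\mathbf{GHW}(k)$ | Size, $\mathbf{CQ}$ | Size, $\mathbf{GHW}(k)$ |
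|---|---|---|---|---|
| $1$ | $N/(2t)$ | $n^{\Theta(t)}$ | $n^{\Theta(t)}$ | $2^{n^{\Theta(t)}}$ |
| $\le N^{1/2+\delta}$ | $N/1000$ | not polynomial | $2^{\Omega(N^\delta)}$ | $2^{2^{\Omega(N^\delta)}}$ |

*Techniques and earlier work.* The bounded-dimension lower bounds of [2] come from the problem of fitting a single query to examples, studied by Willard [13], ten Cate and Dalmau [4], and Barceló and Romero [3]; see also [5]. From that work we borrow direct products, tiling reductions and cycles of prime length. We use them to build sets of entities that are expensive to define, although their small subsets are cheap.

Hardness of approximation is known for sparse linear separation with explicitly listed features, under complexity assumptions [1]. It is also known for maximizing the number of automata that accept a common word [7], a problem close in spirit to Theorem 6.1. We know of no earlier inapproximability result for the dimension of conjunctive statistics.

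A covering argument yields a lower bound of only about $N/t$ when sets of $t$ entities are cheap. The main result needs $\Omega(N)$ independently of $t$, and here we exploit the linearity of the classifier. Our examples force it to assign very precise random values to $\Omega(N)$ pairs of entities. Expensive features can write these values in binary, for many pairs at once. Cheap features cannot carry enough information. The proof combines the classical fact that comparing binary numbers needs rapidly growing weights [12] with the counting of sign patterns [9].

*Organization of the paper.* Sections 2 and 3 give the definitions, and Section 4 proves the upper bound. Section 5 constructs sets that are expensive to define. Sections 6 and 7 contain the lower bounds, and Section 8 lists open questions.

## 2. Preliminaries

*Databases and queries.* We follow [2]. A *training database* $(D,\lambda)$ consists of a database $D$ with a unary relation $\eta$ of *entities* and a labeling $\lambda:\eta(D)\to\{1,-1\}$. Throughout, $n$ is the number of facts of $D$ and $N=|\eta(D)|$.

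A *feature* is a constant-free CQ $q(x)$ that contains the atom $\eta(x)$. It *defines* the set $q(D)$, and its *size* $|q|$ is its number of atoms. It belongs to $\mathbf{GHW}(k)$ if its existential variables have a tree decomposition in which each bag is covered by at most $k$ atoms. Both $\mathbf{CQ}$ and $\mathbf{GHW}(k)$ are closed under conjunction of features. A CQ is *tree-shaped* if the incidence graph of its variables and atoms is a tree. Such queries belong to $\mathbf{GHW}(1)$.

*Separation.* Sets of entities $S_1,\dots,S_d$ *separate* $\lambda$ if some real function $f=w_0+\sum_i w_i\mathbf 1_{S_i}$ satisfies $f(e)\ge0\Leftrightarrow\lambda(e)=1$. We use $0/1$ indicators, which is equivalent to the $\pm1$ convention of [2]. By increasing $w_0$ slightly, we may assume that $f$ never vanishes. A statistic separates $(D,\lambda)$ if the sets defined by its features separate $\lambda$.

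*Known results.* Logarithms are binary, and time is measured on multitape Turing machines. A *pointed database* has a distinguished element, its *root*. The direct product of pointed databases satisfies exactly the CQs that all its factors satisfy. Besides Hoeffding's inequality and the time hierarchy theorem, we use the following.

**Proposition 2.1** ([6]; see [2, Section 5]). *Fix $k$. One can decide in polynomial time whether every query of $\mathbf{GHW}(k)$ that holds in one given pointed database holds in another. If not, this is witnessed by a query whose size is at most exponential in a polynomial of the input size.*

**Proposition 2.2** (see [11, Chapters 6 and 9]). *Let $g_1,\dots,g_H$ be linear forms on $\mathbb R^a$. As $v$ ranges over $\mathbb R^a$, the sign pattern $\{i\mid g_i(v)<0\}$ takes at most $(H+1)^a$ values.*

In the *pebble game* on a directed acyclic graph, a pebble may be placed on a vertex when all its children carry pebbles, and may be removed at any time. The *pyramid* with $P$ rows has vertices $(i,j)$ for $0\le j\le i<P$. For $i<P-1$, the children of $(i,j)$ are $(i+1,j)$ and $(i+1,j+1)$.

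**Proposition 2.3** ([8]). *Pebbling the vertex $(0,0)$ of this pyramid requires at least $P$ simultaneous pebbles.*

## 3. The gap problem

For a class $\mathcal L$ of CQs, let $\dim_{\mathcal L}(D,\lambda)$ be the least $d\ge1$ such that $d$ features from $\mathcal L$ separate $(D,\lambda)$. For functions $a$ and $b$ of the number of entities, we consider the following promise problem.

> **Problem:** $\mathcal L$-Gap$[a,b]$
> **Input:** An $\mathcal L$-separable training database $(D,\lambda)$ with $a(N)\le b(N)$
> **Task:** Accept if $\dim_{\mathcal L}(D,\lambda)\le a(N)$, and reject if $\dim_{\mathcal L}(D,\lambda)>b(N)$

Approximating the dimension within the ratio $b/a$ solves this problem. No features need to be output, so a lower bound for it also applies to algorithms that represent their features implicitly, as the classification algorithm of [2] does.

## 4. Saving features

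Let $\mathcal L$ be $\mathbf{CQ}$ or $\mathbf{GHW}(k)$. For a nonempty set $T$ of entities, let $\mathrm{cl}(T)$ be the least $\mathcal L$-definable set containing $T$. We call $\mathrm{cl}(T)$ *$t$-generated* if $|T|\le t$.

In that case the product of the pointed databases $(D,e)$, for $e\in T$, has at most $n^t$ facts. For $\mathbf{CQ}$, this product, read as a query, defines $\mathrm{cl}(T)$. For $\mathbf{GHW}(k)$, Proposition 2.1 applied to the product shows that $\mathrm{cl}(T)$ is computable in time $n^{O(t)}$ and definable by a feature of size $2^{n^{O(t)}}$.

**Theorem 4.1.** *Let $\mathcal L$ be $\mathbf{CQ}$ or $\mathbf{GHW}(k)$, let $t\ge1$, and let $\ell=\dim_{\mathcal L}(D,\lambda)$.*

1. *The labeling $\lambda$ is separated by at most $(\ell+1)\lceil N/t\rceil$ sets that are $t$-generated.*
2. *For $\mathcal L=\mathbf{GHW}(k)$ and fixed $t$, a separating family of at most $(\ell+1)(N/t+1)$ such sets can be found in time $O(n^{ct})$. The constant $c$ depends only on $k$ and the schema.*

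**Proof.** We split the entities into parts $C_1,\dots,C_z$. Let $Y$ be the set of entities not yet assigned to a part. If $|Y|\ge t$, choose a $t$-element set $T\subseteq Y$ that minimizes $|\mathrm{cl}(T)\cap Y|$. Otherwise let $T=Y$. The next part is $C=\mathrm{cl}(T)\cap Y$. Clearly $z\le\lceil N/t\rceil$.

Every definable set $S$ either contains $C$ or meets it in fewer than $t$ entities. Indeed, if $T'\subseteq S\cap C$ has $t$ elements, then $\mathrm{cl}(T')\cap Y\subseteq S\cap C$, and minimality gives $S\cap C=C$. Hence a nonempty set $S\cap C$ is the intersection of $Y$ with a $t$-generated set, namely $\mathrm{cl}(T)$ or $\mathrm{cl}(S\cap C)$.

Let $f=w_0+\sum_{i\le\ell}w_i\mathbf 1_{S_i}$ be a nowhere vanishing separating function with definable $S_i$. By the previous paragraph, there is a linear combination $g$ of the indicators of at most $\ell+1$ sets, all $t$-generated, that agrees on $Y$ with
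$$w_0\mathbf 1_C+\sum_{i\le \ell}w_i\mathbf 1_{S_i\cap C}.$$
So each part $C_a$ has a function $g_a$ that equals $f$ on $C_a$ and vanishes on all later parts. For large $K$, the function $\sum_aK^{-a}g_a$ has the sign of $f$ everywhere. This proves (1).

For (2), compute all $t$-generated sets and then the parts, which do not depend on $f$. Call a subset of $C$ *available* if it is the intersection of $Y$ with a $t$-generated set. It suffices to find few available sets that separate $\lambda$ on $C$, counting $C$ itself for the constant term. If $|C|<t^2$, exhaustive search finds at most $\ell+1$ of them.

Suppose that $|C|\ge t^2$. For $y\in\{1,-1\}$, let $U_y$ be the union of the sets $\mathrm{cl}(\{e\})\cap Y$ over all $e\in C$ with label $y$. The sets $\mathrm{cl}(\{e\})\cap Y$ with $e\in U_y$ are available and lie in $U_y$. Ordering them by inclusion shows that their indicators span all functions on $U_y$ that agree on entities with equal closures. Such entities have equal labels, and $\lambda$ is constant on $C\setminus U_y$. Hence $|U_y|+1$ sets suffice, and we choose $y$ to minimize this number.

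We claim that then $|U_y|\le\ell|C|/t$. This is clear if $\ell>t$. Otherwise the sets $S_i\cap C$ different from $C$ cover at most $\ell(t-1)<|C|$ entities. The uncovered entities have the same feature values, so they share a label $-y'$. Thus $U_{y'}$ consists of covered entities, and $|U_{y'}|\le\ell t\le\ell|C|/t$.

Every part with at least $t$ entities therefore uses at most $(\ell+1)|C|/t$ sets. At most one part is smaller, and it uses at most $\ell+1$. □

## 5. Locked features

We now build databases in which prescribed sets of entities are expensive to define.

### 5.1. Plans and locks

A *plan* consists of a finite labeled set $X$ and a list $Z_1,\dots,Z_z$ of subsets of $X$. Each listed set is declared either *free* or *locked*, and each locked set comes with a partition into *blocks*. A *$t$-fragment* is a union of fewer than $t$ blocks of one locked set. A set is *$t$-cheap* if it is $\emptyset$, $X$, or an intersection of free sets and $t$-fragments.

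A *lock* consists of pointed databases $B$ and $A_p$, for $p\ge2$, over a common schema. We require that, for squarefree $P$, the database $A_P$ is isomorphic to the product of the $A_p$ over the primes $p$ dividing $P$. A *key* for primes $p_1,\dots,p_R$ is a connected CQ over the lock's schema that holds at the root of every $A_{p_i}$ and fails at the root of $B$.

Take a plan, a lock, and distinct primes $p_1,\dots,p_R$, where $R$ bounds the number of blocks in each locked set. Their *realization* is the training database with entities $X$, labeled as in the plan, that has the following private component for each $e\in X$. The symbols $E$, $\mathsf{Mark}$ and $\mathsf{Link}$ are new.

- There is an $E$-path $e=e_0,e_1,\dots,e_z$.
- If $Z_i$ is free and $e\in Z_i$, there is a fact $\mathsf{Mark}(e_i)$.
- If $Z_i$ is locked, there is a $\mathsf{Link}$ edge from $e_i$ to the root of a fresh copy of $B$.
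- If $e$ lies in the $a$th block of the locked set $Z_i$, there is a second $\mathsf{Link}$ edge from $e_i$ to the root of a fresh copy of $A_{p_a}$.

A free set $Z_i$ is defined by a path of length $i$ that ends in $\mathsf{Mark}$. If a key exists, a locked set $Z_i$ is defined by a path of length $i$ followed by a $\mathsf{Link}$ edge and the key. This feature is tree-shaped if the key is.

For the converse, define a *pattern* as a set of atoms over the lock's schema in which some variables are designated as *anchors*. It *fits* a pointed database if it has a homomorphism to that database sending every anchor to the root.

**Lemma 5.1.** *Let $D$ be a realization and let $q$ be a feature such that $q(D)$ is not $t$-cheap. Then some of the atoms of $q$, on existential variables only, form a pattern that fits $A_P$ but not $B$, where $P$ is a product of $t$ distinct primes among $p_1,\dots,p_R$.*

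**Proof.** Since $q(D)\ne\emptyset$, deleting the connected components of $q$ that avoid $x$ does not change $q(D)$. So assume that $q$ is connected.

Let $K$ be the $E$-path $0,1,\dots,z$, with $\eta(0)$ and with $\mathsf{Mark}$ on all its vertices. For each locked $Z_i$, add an element $i^*$, the fact $\mathsf{Link}(i,i^*)$, and all facts over the lock's schema whose only element is $i^*$. The component of each entity $e$ maps homomorphically to $K$, by sending $e_i$ to $i$ and the copies linked to $e_i$ to $i^*$.

A fact of $K$ is determined by its relation symbol and the entry at any one position. Hence $q$ has only one homomorphism to $K$ with $x\mapsto0$. Call the image of a variable its *place*.

In any homomorphism witnessing $e\in q(D)$, the variables with place $i$ go to $e_i$. Split the variables with place $i^*$ into the connected components of the atoms over the lock's schema. Regard each component as a pattern whose anchors are its variables that occur in $\mathsf{Link}$ atoms. Then $e\in q(D)$ if and only if both of the following hold:

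- for each $\mathsf{Mark}$ atom with place $i$, the set $Z_i$ is free and contains $e$;
- each pattern with place $i^*$ fits one of the copies linked to $e_i$.

A pattern that fits $B$ imposes no condition. Any other pattern selects the union of those blocks of $Z_i$ whose databases $A_{p_a}$ it fits. As $q(D)$ is not $t$-cheap, one such pattern fits $A_{p_a}$ for $t$ different primes. It then fits their product. □

### 5.2. A lock that costs time

We use one-tape machines in the following normal form.

- A configuration is a two-way infinite word whose nonblank cells form a finite interval. The first cell of the interval carries a left flag, the last carries a right flag, and no other cell is flagged. The scanned cell lies in the interval and carries the state.
- In one step the interval grows by at most one cell. The new content of a cell is determined by the old contents of that cell and its two neighbors. The only exception is a nondeterministic step, which changes nothing but the state.
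- An accepting run ends by erasing its interval. Every other maximal run ends in a rejecting state, which has no transitions.
- On an input of length $m$, the initial interval is $[0,m+1]$, and every run has at most $\tau(m)$ steps, where $\tau(m)\ge m+6$.

A one-tape machine with time bound $\tau'$ can be put in this form with $\tau(m)=O(\tau'(m)+m)$.

**Lemma 5.2.** *Fix such a machine $M$. Given a plan, a word $w$ of length $m$, and $\rho\ge2$, one can construct a realization of the plan with the following properties.*

1. *If $M$ accepts $w$ and $\rho^t\ge3\tau(m)$, then every feature defines a $t$-cheap set.*
2. *If $M$ does not accept $w$, then every locked set is defined by a feature, which is tree-shaped if $M$ is deterministic.*

*The construction takes time polynomial in $m$, $\rho$ and the size of the plan, with degree independent of $M$.*

**Proof.** We use the first $R$ primes that are at least $\rho$. The database $A_p$ has domain $\mathbb Z_p^2$, root $(0,0)$, the fact $\mathsf{Org}((0,0))$, and all facts
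$$\mathsf{Win}\big((i,j-1),(i,j),(i,j+1),(i+1,j)\big).$$
The product requirement follows from the Chinese remainder theorem.

Let $u_0$ be the word with distinct fresh symbols $c_0,\dots,c_{m+1}$ in cells $0,\dots,m+1$ and blanks elsewhere. We declare its successor to be the initial configuration on $w$.

The elements of $B$ are the cell contents and the symbols $c_i$. Its root is $c_0$, which is also its only element in $\mathsf{Org}$. It contains $\mathsf{Win}(a,b,c,d)$ in two cases:

- the word $abc$ occurs in $u_0$ or in a configuration, and some successor of that row has $d$ in the middle cell;
- the symbols $a,b,c$ are all blank, and $d$ is arbitrary.

For fixed $M$ there are $O(m)$ such facts, and the time bound follows.

Suppose that $M$ accepts $w$, and let $P\ge\rho^t\ge3\tau$, where $\tau=\tau(m)$. Write $u_0$ and an accepting run on successive rows of $\mathbb Z_P^2$, starting with row $0$, and fill the rest with blanks. The run occupies at most $2\tau+m+2\le P-4$ columns, and row $P-1$ is blank. We thus obtain a root-preserving homomorphism $A_P\to B$. Every pattern that fits $A_P$ therefore fits $B$, and Lemma 5.1 gives (1).

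Now suppose that $M$ does not accept $w$. Let $Q$ consist of $\mathsf{Org}((0,0))$ and the above $\mathsf{Win}$ facts over $\mathbb Z^2$, for $0\le i\le\tau+1$ and $|j|\le3\tau$. It is connected and maps to every $A_p$, preserving the origin. In a homomorphism $Q\to B$, the origin holds $c_0$. Each of the following deductions uses a single $\mathsf{Win}$ fact.

- (a) If a cell holds some $c_i$, then the two cells to its right, and likewise to its left, are as in $u_0$.
- (b) A right flag is followed by two blanks, and a left flag is preceded by two blanks.
- (c) Three consecutive cells that are not all blank determine the cell below the middle one, up to the machine's choice of state.
- (d) A cell in the rejecting state cannot be the second entry of a fact.

By (a), row $0$ agrees with $u_0$ on the interval of $u_0$. Suppose a row agrees with a row $u$ of a run on the interval of $u$. By (a) or (b), it agrees with $u$ on two more cells on each side. If $u$ is not rejecting, (c) shows that the next row agrees with a successor of $u$ on that successor's interval. We eventually reach a rejecting configuration, contrary to (d). So $Q$ is a key.

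If $M$ is deterministic, we unfold these deductions. For each deduced cell we build a tree-shaped query that holds at this cell in $Q$ and, in $B$, can hold only at the deduced symbol. For the origin this query is $\mathsf{Org}(y)$. For a deduction of type (a), (b) or (c), take one $\mathsf{Win}$ atom on four distinct variables and attach disjoint copies of the queries for its premises.

Finally, attach the atom of (d) to the query for the rejecting cell. The result is tree-shaped, maps to $Q$, and has no homomorphism to $B$. Choosing a variable of an $\mathsf{Org}$ atom as its free variable makes it a key. □

**Corollary 5.3.** *There is $\gamma>0$ such that the following holds for all sufficiently large $t$ and all $\mathbf{GHW}(1)\subseteq\mathcal L\subseteq\mathbf{CQ}$. Suppose that some plan with $N$ entities is separated by its free sets, and by at most $a(N)$ of its listed sets, but by no family of at most $b(N)$ sets that are $t$-cheap, where $1\le a(N)\le b(N)$. Then $\mathcal L$-Gap$[a,b]$ cannot be solved in time $O(n^{\gamma t})$.*

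**Proof.** Let $s=\lfloor(t-1)/2\rfloor$. By the time hierarchy theorem, some language is decidable in time $O(m^s)$ but not in time $O(m^{s-1})$. It has a deterministic machine in normal form with $\tau(m)=O(m^{t-1})$.

Apply Lemma 5.2 to the fixed plan with $\rho=m$. For large $m$, this reduces the complement of the language to $\mathcal L$-Gap$[a,b]$ in time $O(m^c)$, where $c$ is an absolute constant. Set $\gamma=1/(4c)$. An $O(n^{\gamma t})$ algorithm would decide the language in time $O(m^c+m^{t/4})$, which is $O(m^{s-1})$ for large $t$. □

### 5.3. A lock that costs atoms

**Lemma 5.4.** *There is a lock with $|A_p|=\Theta(p^2)$ such that, in every realization:*

1. *each locked set is defined by a tree-shaped feature;*
2. *if $q(D)$ is not $t$-cheap, then $|q|\ge P(P-1)/2$ for some product $P$ of $t$ distinct primes of the realization. If moreover $q\in\mathbf{GHW}(k)$, then $|q|\ge\frac16\,2^{(P-2)/(3k)}$.*

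**Proof.** The database $A_p$ has domain $\mathbb Z_p^2$, root $(0,0)$, and all facts
$$\mathsf{Row}((0,j)),\qquad\mathsf{Par}\big((i,j),(i+1,j),(i+1,j+1)\big).$$
The database $B$ has domain $\{b,0,1\}$ and root $b$. Its relation $\mathsf{Row}$ is $\{b,1\}$, and $\mathsf{Par}(u,v,w)$ holds if and only if $u=1$ or $0\in\{v,w\}$.

Consider the complete binary tree of $\mathsf{Par}$ atoms of depth $p_1\cdots p_R$, with $\mathsf{Row}$ on its leaves. It holds at the root of each $A_{p_i}$. In $B$ its leaves must avoid $0$, which forces all its inner nodes to be $1$. So it is a key, and (1) follows.

For (2), take the pattern given by Lemma 5.1 and its homomorphism to $A_P$. Let $U$ be the least set of variables that contains the anchors and the variables of $\mathsf{Row}$ atoms, and that contains $u$ whenever the pattern has an atom $\mathsf{Par}(u,v,w)$ with $v,w\in U$.

Some atom $\mathsf{Par}(u_0,v,w)$ has an anchor $u_0$ and $v,w\in U$. Otherwise the pattern would fit $B$, by sending the anchors to $b$, the rest of $U$ to $1$, and all other variables to $0$.

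A variable of $U$ whose image is outside row $0$ is neither an anchor nor in a $\mathsf{Row}$ atom. It is therefore the first entry of a $\mathsf{Par}$ atom whose other entries are in $U$. Choose one such atom for each of these variables, and call its other entries the children of the variable.

Descending from $u_0$ to row $P-1$ gives a directed acyclic graph $H$. It maps onto the pyramid with $P$ rows, and the children of each vertex map onto the children of its image. Each of the $P(P-1)/2$ inner vertices of the pyramid accounts for a different atom, which gives the first bound. Also, a pebbling of $u_0$ in $H$ projects to a pebbling of the pyramid, so it uses at least $P$ pebbles by Proposition 2.3.

For an induced subgraph $H'$ of $H$, let $\pi(H')$ be the least number, at least $2$, of pebbles with which every vertex of $H'$ can be pebbled. Then $\pi(H')\le\pi(H'-u)+1$ for each vertex $u$. To see this, pebble the children of $u$ one after the other, pebble $u$, and keep only that pebble while playing in $H'-u$. On a disjoint union, $\pi$ is the maximum over the components.

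If $q\in\mathbf{GHW}(k)$, every induced subgraph of $H$ has a tree decomposition with bags of size at most $3k$. Deleting a suitable bag leaves components with at most half as many vertices. Since $H$ has at most $3|q|$ vertices,
$$P\le\pi(H)\le2+3k\big(\log(3|q|)+1\big).$$
This is the second bound. □

## 6. When one feature suffices

We first show that the exponents in Section 4 have the right order. The lower bounds survive misclassification and nonlinear classifiers.

**Theorem 6.1.** *Let $\mathbf{GHW}(1)\subseteq\mathcal L\subseteq\mathbf{CQ}$. The following hold over fixed schemas.*

1. *For all sufficiently large $t$, the problem $\mathcal L$-Gap$[1,N/(2t)]$ cannot be solved in time $O(n^{\gamma t})$.*
2. *For each $\epsilon\in(0,1)$, the problem $\mathcal L$-Gap$[1,N^{1-\epsilon}]$ is EXPTIME-hard, and it is coNEXPTIME-hard for $\mathcal L=\mathbf{CQ}$. On the negative instances produced, every Boolean function of at most $N^{1-\epsilon}$ CQs misclassifies at least a fraction $1/2-N^{-\epsilon/2}$ of the entities.*
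3. *For fixed $t\ge2$ and $k$, there are arbitrarily large databases separable by one tree-shaped feature on which every separating statistic of dimension at most $N/(2t)$ has a feature of size $\Omega(n^t)$. If the statistic is in $\mathbf{GHW}(k)$, this size is $2^{\Omega(n^{t/2})}$.*

**Proof.** Take the plan with $R\ge t$ positive and $R$ negative entities. The positive singletons are free. The set of all positives is locked, with singleton blocks. This locked set alone separates the labels, and so do the free sets together.

For $t\ge2$, a $t$-cheap set other than $X$ consists of fewer than $t$ positives. Given $d$ such sets, at least $R-d(t-1)$ positives have the same feature values as all the negatives. Every classifier then makes at least that many errors. In particular, $d\le R/t=N/(2t)$ cheap sets do not separate the labels, and Corollary 5.3 gives (1).

For (2), let $M$ be a deterministic machine for an EXPTIME-complete language, or a nondeterministic machine for a NEXPTIME-complete language. Apply Lemma 5.2 with $\rho=2$, $t=\lceil\log(3\tau(m))\rceil$ and $R=t^{\lceil2/\epsilon\rceil}$. These parameters are polynomial in $m$. If $M$ does not accept, one feature suffices. If $M$ accepts and $d\le N^{1-\epsilon}$, there are at least $R-dt\ge N/2-N^{1-\epsilon/2}>0$ errors.

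For (3), fix $R$ and apply Lemma 5.4 with the first $R$ primes above a growing parameter $\rho$. By Bertrand's postulate, $n=\Theta(\rho^2)$. Some feature must define a set that is not $t$-cheap, and $P\ge\rho^t$. □

## 7. A linear barrier

The target $N/(2t)$ in Theorem 6.1 shrinks as the exponent grows, and Theorem 4.1 shows that this is unavoidable when the minimum dimension is constant. For larger minimum dimension, a single target defeats all polynomials.

**Theorem 7.1.** *Let $\delta\in(0,1/2)$ and $\mathbf{GHW}(1)\subseteq\mathcal L\subseteq\mathbf{CQ}$. Then $\mathcal L$-Gap$[N^{1/2+\delta},N/1000]$ cannot be solved in polynomial time, even over a fixed schema. Under randomized polynomial-time reductions it is EXPTIME-hard, and it is coNEXPTIME-hard for $\mathcal L=\mathbf{CQ}$.*

**Theorem 7.2.** *Fix $\delta\in(0,1/2)$ and $k\ge1$. For infinitely many $N$ there is a training database over a fixed schema, with $N$ entities and $N^{O(1)}$ facts, such that:*

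1. *it is separated by fewer than $N$ path queries of size $O(N)$;*
2. *it is separated by at most $N^{1/2+\delta}$ tree-shaped features;*
3. *every separating statistic of dimension at most $N/1000$ has a feature of size $2^{\Omega(N^\delta)}$, and one of size $2^{2^{\Omega(N^\delta)}}$ if the statistic is in $\mathbf{GHW}(k)$.*

Both theorems come from one random plan. Its entities are mostly pairs that represent consecutive binary numbers $m$ and $m+1$, and the classifier must place its threshold between them. For each pair, the carry from $m$ to $m+1$ tests whether the weight of one bit exceeds the total weight of the lower bits. Passing most of these tests forces the weights to grow geometrically. The position of the threshold then reveals many bits of $m$, and a small family of cheap sets cannot encode that many random bits.

### 7.1. The construction

Let $h$ be a large prime, and set
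$$t=\left\lfloor\frac{h^{2\delta}}{8\lceil\log h\rceil}\right\rfloor,\qquad r=4t\lceil\log h\rceil .$$
As $h$ grows, $t$ and $r$ tend to infinity, while $r\log h=o(h)$.

A *point* is a pair $(s,y)$ with *level* $s\in\{0,\dots,r-1\}$ and $y\in\mathbb F_h$. A *line* is a pair $j=(\alpha,\beta)\in\mathbb F_h^2$. It has *slope* $\alpha$ and passes through the points $j(s)=(s,\alpha s+\beta)$. Since $r<h$, two distinct points lie on at most one common line. Each point lies on exactly one line of each slope.

Independently for each line $j$, choose a level $s_j$ uniformly at random. Then choose an $r$-bit number $m_j$ whose bits below position $s_j$ are $1$, whose bit at position $s_j$ is $0$, and whose higher bits are uniform and independent. Note that $m_j+1<2^r$.

The entities are:

- one negative entity $o$;
- a positive entity $e_u$ for each point $u$;
- for each line $j$, a *pair* consisting of a negative entity $j^-$ with *value* $m_j$ and a positive entity $j^+$ with *value* $m_j+1$.

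Thus $N=2h^2+rh+1\le3h^2$. The listed sets are as follows.

- For each point $u$ of level $s$ there is a free set $F_u$. It contains $e_u$, and each entity $j^\pm$ such that $j$ passes through $u$ and bit $s$ of the entity's value is $1$.
- All singletons $\{j^-\}$ and $\{j^+\}$ are free.
- For each slope $\alpha$ and level $s$ there is a locked set $S_{\alpha,s}$. Its blocks are the pairs $\{j^-,j^+\}$ such that $j$ has slope $\alpha$ and bit $s$ of $m_j$ is $1$.

**Lemma 7.3.** *For every outcome of the random choices, the labels are separated by the $N-1$ free sets, and also by at most $N^{1/2+\delta}$ listed sets.*

**Proof.** The indicators of the free sets and the constant function span all functions on $X$, which gives the first statement. For the second, let
$$f=-\tfrac12+\sum_{s,y}2^s\,\mathbf 1_{F_{(s,y)}}-\sum_{\alpha,s}2^s\,\mathbf 1_{S_{\alpha,s}} .$$
Then $f(o)=-1/2$ and $f(e_u)\ge1/2$. At $j^\pm$, the first sum is the value of the entity and the second is $m_j$. Hence $f(j^\pm)=\pm1/2$. The number of sets used is $2rh\le h^{1+2\delta}\le N^{1/2+\delta}$. □

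### 7.2. Cheap sets do not suffice

**Lemma 7.4.** *With probability tending to $1$ as $h\to\infty$, no family of at most $N/1000$ sets that are $t$-cheap separates the labels.*

**Proof.** Let $d=\lfloor h^2/300\rfloor$. As $N/1000<h^2/300$, it suffices to rule out families of at most $d$ sets. We first restate separation in a form in which the random choices occur only as arguments.

Let $\mathcal G=(G_1,\dots,G_d)$ be a sequence of sets of lines, each with fewer than $t$ elements. Take real parameters $w_0,\dots,w_d$, and a real parameter $v_u$ for each point $u$. For a line $j$ and a number $x=\sum_{s<r}x_s2^s$ with bits $x_s$, define
$$\varphi_j(x)=w_0+\sum_{i:\,j\in G_i}w_i+\sum_{s<r}x_s\,v_{j(s)} .$$

**Claim 1.** *If at most $d$ cheap sets separate the labels, then there are $\mathcal G$ and parameters, with all $v_u>0$, such that all but at most $d$ lines satisfy*
$$\varphi_j(m_j)<0\le\varphi_j(m_j+1).\tag{1}$$

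*Proof.* Two distinct sets $F_u$ intersect within a single pair, because two points determine at most one line. A set $F_u$ and a fragment also intersect within a single pair, because the lines of a fragment have the same slope. So every cheap set is $X$, a set $F_u$, a union of fewer than $t$ pairs, or a singleton $\{j^\pm\}$.

In a separating function $f$, absorb $X$ into the constant term $w_0$. Let $v_u$ be the coefficient of $F_u$. Let $\mathcal G$ list the unions of pairs, padded with empty sets, and let the $w_i$ be their coefficients. Then $v_u=f(e_u)-f(o)>0$.

At most $d$ lines are touched by the singletons of the family. For every other line, $f(j^-)=\varphi_j(m_j)$ and $f(j^+)=\varphi_j(m_j+1)$. □

Given $v=(v_u)$, call level $s$ *steep on $j$* if
$$v_{j(s)}>\sum_{s'<s}v_{j(s')},$$
and *flat on $j$* otherwise. Since
$$\varphi_j(m_j+1)-\varphi_j(m_j)=v_{j(s_j)}-\sum_{s<s_j}v_{j(s)},$$
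condition (1) implies that $s_j$ is steep on $j$.

Call a line $j$ *rigid for $v$* if $s_j<r/2$ and at least $r/4$ of the levels $s\ge r/2$ are steep on $j$.

**Claim 2.** *With probability $1-o(1)$ over the levels $s_j$, the following holds for every $v$. If $s_j$ is steep on $j$ for all but at most $d$ lines, then at least $h^2/4$ lines are rigid for $v$.*

*Proof.* Steepness is determined by the signs of $rh^2$ linear forms in $rh$ variables. By Proposition 2.2, there are at most $(rh^2+1)^{rh}=2^{o(h^2)}$ possibilities for the set of flat combinations $(j,s)$.

Fix such a set with at least $rh^2/32$ elements. The number of lines on which $s_j$ is flat is a sum of $h^2$ independent indicators, with mean at least $h^2/32$. By Hoeffding's inequality, it is at most $h^2/64$ with probability at most $\exp(-h^2/2048)$.

We have $d\le h^2/64$. A union bound therefore shows that, with probability $1-o(1)$, every $v$ satisfying the hypothesis has fewer than $rh^2/32$ flat combinations. For such $v$, fewer than $h^2/8$ lines have more than $r/4$ flat levels.

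Also with probability $1-o(1)$, at least $3h^2/8$ lines have $s_j<r/2$. At least $h^2/4$ of these have at most $r/4$ flat levels, and they are rigid. □

From now on, fix levels $s_j$ with the property of Claim 2. The higher bits of the numbers $m_j$ remain uniform and independent.

**Claim 3.** *Fix $\mathcal G$ and parameters with all $v_u>0$. If $j$ is rigid for $v$, then (1) holds with probability at most $2^{-r/4}$.*

*Proof.* Condition on all bits of $m_j$ except those at the steep levels $s\ge r/2$. At least $r/4$ random bits remain. We show that at most one choice of them satisfies (1).

Suppose that two resulting numbers $m<m'$ both do. Let $s$ be the highest level at which they differ. It is steep, and $s>s_j$. Adding $1$ to $m$ changes no bit above position $s_j$. Hence $m'$ and $m+1$ agree above position $s$, and their bits at position $s$ are $1$ and $0$, respectively. As all $v_u$ are positive,
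$$\varphi_j(m')-\varphi_j(m+1)\ \ge\ v_{j(s)}-\sum_{s'<s}v_{j(s')}\ >\ 0 .$$
This contradicts $\varphi_j(m')<0\le\varphi_j(m+1)$. □

It remains to take a union bound. For fixed $\mathcal G$, the expressions $\varphi_j(x)$ are $h^22^r$ linear forms in $1+d+rh$ parameters. Consider triples $(\mathcal G,\sigma,J)$, where $\sigma$ is a sign pattern of these forms and $J$ is a set of at least $h^2/8$ lines. Call a triple *admissible* if $\sigma$ is attained by parameters with all $v_u>0$ for which every line of $J$ is rigid. Admissibility does not depend on the remaining random bits.

Whether (1) holds is determined by $\sigma$ and $m_j$. Say that a triple *succeeds* if (1) holds for all $j\in J$. By Claim 3 and independence, an admissible triple succeeds with probability at most $2^{-rh^2/32}$.

If at most $d$ cheap sets separate the labels, then some admissible triple succeeds. Indeed, take the parameters of Claim 1. By Claim 2, at least $h^2/4-d\ge h^2/8$ lines are rigid and satisfy (1).

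Finally we count the triples. Since $(h^2+1)^t\le2^r$, there are at most $2^{rd}$ choices of $\mathcal G$. By Proposition 2.2, each has at most
$$(h^22^r+1)^{1+d+rh}\le2^{2r(1+d+rh)}$$
sign patterns. There are at most $2^{h^2}$ choices of $J$. The logarithm of the number of triples is therefore at most
$$3rd+2r(1+rh)+h^2\le\left(\tfrac1{100}+o(1)\right)rh^2 .$$
As $1/100<1/32$, the probability that some admissible triple succeeds tends to $0$. □

### 7.3. Time and size

**Proof of Theorem 7.1.** By Lemmas 7.3 and 7.4, for every large prime $h$ some outcome of the construction satisfies the hypothesis of Corollary 5.3, with $a(N)=N^{1/2+\delta}$ and $b(N)=N/1000$. So the problem cannot be solved in time $O(n^{\gamma t})$. Since $t$ tends to infinity with $h$, no polynomial bound is possible. Each exponent is refuted by one fixed plan, so this argument involves no randomized reduction.

For hardness, we may decrease $\delta$ and assume that it is rational. Take $M$ as in the proof of Theorem 6.1(2). Choose a large prime $h$, polynomial in $m$, such that $2^t\ge3\tau(m)$. Sample the plan and apply Lemma 5.2 with $\rho=2$. If $M$ does not accept, the dimension is always at most $N^{1/2+\delta}$. If $M$ accepts, it exceeds $N/1000$ with probability at least $2/3$. □

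**Proof of Theorem 7.2.** For a large prime $h$, take a plan satisfying the conclusion of Lemma 7.4. Each locked set has at most $h$ blocks. Realize the plan with the lock of Lemma 5.4 and the first $h$ primes. The resulting database has size $N^{O(1)}$.

The plan lists $O(N)$ sets, so (1) and (2) follow from Lemmas 7.3 and 5.4(1). A separating statistic of dimension at most $N/1000$ has a feature that defines a set that is not $t$-cheap. Any product $P$ of $t$ distinct primes satisfies
$$P\ge t!=2^{\Omega(t\log t)}=2^{\Omega(N^\delta)},$$
and Lemma 5.4(2) gives (3). □

## 8. Final remarks

Using one feature per entity is, in the worst case, within a constant factor of the best that polynomial time or polynomial feature size can guarantee. This holds even on databases for which $N^{1/2+\delta}$ acyclic features suffice. When the minimum dimension is constant, every constant factor can be saved, at the price of an exponent proportional to that factor.

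*Future work.* The square root in Section 7 comes from requiring two points to determine at most one line. We do not know whether the barrier persists when the minimum dimension is $N^\epsilon$ for small $\epsilon$. We also do not know whether the hardness reductions in Theorem 7.1 can be made deterministic. For minimum dimension $N^{1/2+\delta}$ and $n=N^{O(1)}$, the worst-case CQ size needed to reach $N/1000$ features lies between $2^{\Omega(N^\delta)}$ and $n^{O(N^{1/2+\delta})}$, by Theorems 7.2 and 4.1. Finally, we have not tried to optimize the constant $1000$.
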